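# A CONSERVATION LAW FOR EQUALLY WEIGHTED MIXTURES OF TRIANGULAR DISTRIBUTIONS WITH APPLICATION TO POSTERIOR LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slopes of a triangular mixture with fixed equal weights and a free partition satisfy an exact alternating identity. Its consequences are derived for a true density that is positive, twice continuously differentiable and not uniform. For a class of priors including Dirichlet spacings with a geometric or Poisson number of cells, the posterior distance to the truth is asymptotic to an explicit multiple of $(\log n/n)^{2/5}$, and the exact growth of the log Bayes factor for goodness of fit is found. If the density has nonzero slope at both end points, these posteriors become certain of the parity of the number of cells, and every sampler that changes this number by at most one per step has worst-case mixing time exponential in $n$. At truncated exponential and monotone concave densities, any prior that imposes the correct convexity or concavity, and has an exponential tail on the number of cells, has Hellinger rate no better than $n^{-3/8}$ along a subsequence.

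*Key words and phrases.* Bayesian nonparametrics, lower bounds, shape constraints, reversible jump.

## 1. Introduction

Perron and Mengersen (2001) proposed mixtures of triangular densities as priors on $[0,1]$. McVinish, Rousseau and Mengersen (2005), cited below as MRM, bounded the posterior rates from above and applied the priors to goodness-of-fit testing. Scricciolo (2007) gave related upper bounds for histograms and polygons. We know of no lower bound for the equally weighted mixtures.

Let $0=x_0<\dots<x_k=1$ be a partition into $k$ cells of lengths $d_j=x_j-x_{j-1}$, and put $d_0=d_{k+1}=0$. Give weight $w_i$ to the triangular density with apex at $x_i$ and base on the adjacent cells. The mixture $p$ is the polygon with heights
$$v_i=p(x_i)=\frac{2w_i}{d_i+d_{i+1}}.\tag{1.1}$$
Two types are distinguished.

I. The partition is $x_i=i/k$ and the weights are free.

II. The partition is free, $w_0=w_k=1/(2k)$, and the other weights equal $1/k$.

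For positive $\beta$-Hölder densities MRM give the rate $n^{-\beta/(2\beta+1)}\log n$ when $\beta\le2$. Their Theorem 2.9, on Type II, is worded for every $\beta$, although its proof stops at 2. They also suggest building shape information into either prior.

A Type II mixture has $k-1$ parameters, whereas the polygonal densities on a given partition have $k$. We show that a weighted alternating sum of its slopes must vanish. The interpolant of a smooth density $p_0$ violates this identity by an amount determined by the two end points and the parity of $k$. The best Type II approximation compensates with a zigzag across the whole interval. For positive, nonuniform $p_0\in C^2[0,1]$ this has three consequences.

First, under conditions (P1) and (P2) of Section 3, we obtain the exact posterior rate, its constant and the shape of the error (Theorem 3.2). The rate is $(\log n/n)^{2/5}$ even when $p_0$ is linear. Under MRM's tail condition on $k$, no choice of fixed priors on the partitions gives a Hellinger rate of smaller order (Theorem 3.3). Thus their Theorem 2.9 does not extend to any $\beta>2$.

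Second, under (P1) and (P2) the posterior selects even $k$ if $p_0'(0)p_0'(1)>0$ and odd $k$ if $p_0'(0)p_0'(1)<0$. In either case, all samplers that add or remove one knot at a time have exponential mixing time (Theorem 4.2).

Third, a convex or concave polygon has limited room to zigzag. Under the explicit condition (2.9) and an exponential tail on $k$, imposing the *true* shape lowers the best Hellinger exponent from $2/5$ to at most $3/8$. The value $3/8$ is attained when $p_0''$ has no zero (Theorems 3.3 and 3.4). In comparison, other mixture priors attain $2/5$ at convex decreasing densities (Wang and Ghosal (2023)).

Several tools come from earlier work. The Bernoulli polynomial term in the error is classical for splines (Barrow and Smith (1978)). Equation (1.1) is the leapfrog scheme for the quantile function, and our approximants use the smooth and alternating error expansion of Gragg (1965). Rousseau and Szabó (2020) showed, up to constants, that posteriors from sieve priors balance squared bias against $k\log n/n$. Lower bounds by comparison of prior masses follow Castillo (2008).

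Section 2 treats approximation, Section 3 the posterior, and Section 4 testing and computation. Technical proofs are in the Appendix.

## 2. Approximation properties of Type II mixtures

Throughout, $p_0\in C^2[0,1]$ is a fixed, strictly positive density, with law $P_0$, distribution function $F_0$ and quantile function $Q$. Put
$$f=1/p_0,\qquad \gamma=p_0'f^4,\qquad J=\int_0^1f^3 .$$
For a density $p$ with law $P$ write $e=p-p_0$ and $h=h(p,p_0)=\|\sqrt p-\sqrt{p_0}\|_2$. Let $\langle g_1,g_2\rangle=\int g_1g_2f$, with norm $\|\cdot\|$. Then $\|e\|_1\le\min(2h,\|e\|)$, and $2h/\|e\|\to1$ as $\|e\|_\infty\to0$. The letters $c,C$ denote positive constants not depending on $k$, $n$ or $p$.

Let $\mathcal M_k$ be the set of Type II mixtures with $k$ cells. On cell $j$, let $s_j$ be the slope of $p$ and $z_j$ the midpoint, and put $f_j=f(z_j)$ and $b_j=s_j-p_0'(z_j)$. Define
$$D_k=\gamma(0)-(-1)^k\gamma(1),\qquad \Lambda_k=\frac1{720}\int_0^1(p_0'')^2f^5+\frac{D_k^2}{48J}.\tag{2.1}$$
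The sequence $\Lambda_k$ takes the values $\Lambda_{\rm even}$ and $\Lambda_{\rm odd}$. Both are positive unless $p_0$ is uniform, since a nonconstant linear density has $|\gamma(0)|\ne|\gamma(1)|$.

Let $\zeta_1$ be linear between integers with $\zeta_1(i)=(-1)^i$. Let $\zeta_2$ have period 1 and equal $y^2-y+1/6$ on $[0,1]$. The error profile will be
$$\Phi_k=\frac{D_k}{4J}\,f\,\zeta_1(kF_0)-\frac12\,p_0''f^2\,\zeta_2(kF_0).\tag{2.2}$$

### 2.1. The conservation law.

**Lemma 2.1.** *Let $p\in\mathcal M_k$, $g_i=1/v_i$ and $\bar g_j=(g_{j-1}+g_j)/2$. Then*
$$\sum_{j=1}^k(-1)^j\omega_js_j=0,\qquad \omega_j=g_{j-1}g_j\{\bar g_j^2-(\bar g_j-kd_j)^2\}.\tag{2.3}$$

*Proof.* Since $g_j-g_{j-1}=-s_jd_jg_{j-1}g_j$,
$$-\omega_js_j/k=g_j(g_j-kd_j)-g_{j-1}(g_{j-1}-kd_j).$$
In the alternating sum, an interior knot contributes $(-1)^ig_i(2g_i-kd_i-kd_{i+1})$. The end points contribute $g_0(g_0-kd_1)$ and $(-1)^kg_k(g_k-kd_k)$. Each term is zero by (1.1). □

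The next three lemmas are proved in Appendices 1 to 3. The first shows that a good approximation automatically has a regular partition, so that (2.3) can be linearised.

**Lemma 2.2.** *There is $c_0>0$ such that the following holds. Let $p\in\mathcal M_k$ satisfy $\epsilon:=\|e\|_1+k^{-2}\le c_0/k$, and put $u_i=x_i-Q(i/k)$. Then*
$$\|e\|_\infty\le Ck\epsilon,\qquad \|e'\|\le Ck(\|e\|+k^{-2}),\qquad \sum_j|b_j|\le Ck^2\epsilon,\tag{2.4}$$
$$\max_i|u_i|\le|u_1|+\sum_{i=1}^{k-1}|u_{i+1}-u_{i-1}|\le C\epsilon,\qquad |kd_j-f_j|\le Ck\epsilon\le f_j/2,\tag{2.5}$$
$$\Big|\sum_j(-1)^js_jf_j^4\Big|\le Ck^3\epsilon^2 .\tag{2.6}$$

**Lemma 2.3.** (i) *There are $p_k\in\mathcal M_k$ with $\|k^2(p_k-p_0)-\Phi_k\|_\infty\to0$.*

(ii) *Suppose that $p_0''$ has no zero and $\gamma(0)+\gamma(1)\ne0$. For large odd $k$ there is $\tilde p_k\in\mathcal M_k$, with uniformly bounded slopes, such that $\|\tilde p_k-p_0\|\le Ck^{-3/2}$ and every $s_{j+1}-s_j$ has the sign of $p_0''$ and modulus at least $c/k$.*

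**Lemma 2.4.** *If $p_0$ is not uniform, then $\inf_{\mathcal M_k}\|e\|_1>0$ for each $k$.*

REMARK: The quantile partition $x_i=Q(i/k)$ used by MRM cannot replace Lemma 2.3. It gives $e(0)=p_0'(0)f(0)/(2k)+o(1/k)$, so its uniform error is not $O(k^{-2})$ when $p_0'(0)\neq0$.

We shall twice use the identity
$$2\sum_{j=1}^k(-1)^ja_j=-a_1+(-1)^ka_k-\sum_{j=1}^{k-1}(-1)^j(a_{j+1}-a_j),\tag{2.7}$$
together with two observations. If $k\epsilon\to0$ and $G\in C^1[0,1]$, then (2.5) gives $G(z_{j+1})-G(z_j)=k^{-1}\{(G'f)(Q(j/k))+o(1)\}$ uniformly in $j$. Also, $k^{-1}\sum_j(-1)^j\varphi(j/k)\to0$ for continuous $\varphi$.

**Theorem 2.5.** *For each $M$, uniformly over $p\in\mathcal M_k$ with $\|e\|_1\le Mk^{-2}$,*
$$k^4\|e\|^2=\Lambda_k+\|k^2e-\Phi_k\|^2+o(1).\tag{2.8}$$
*Consequently $k^4\inf_{\mathcal M_k}h^2=\Lambda_k/4+o(1)$. If $p_0$ is not uniform, then $h\ge ck^{-2}$ on $\mathcal M_k$ for all $k$.*

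*Proof.* Lemma 2.2 applies with $\epsilon=O(k^{-2})$. By (2.7), $\sum(-1)^j\gamma(z_j)=-D_k/2+o(1)$. Since $s_jf_j^4=\gamma(z_j)+b_jf_j^4$, (2.6) yields
$$\sum_j(-1)^jb_jf_j^4=D_k/2+o(1).$$
On cell $j$ write $x=x_{j-1}+yd_j$. By (2.5), $kF_0(x)=j-1+y+O(1/k)$. Hence, uniformly and for some constants $\alpha_j$,
$$\Phi_kf=\frac{D_k}{4J}(-1)^jf_j^2(2y-1)-\frac12p_0''(z_j)f_j^3\zeta_2(y)+o(1),$$
$$e=\alpha_j+\frac12b_jd_j(2y-1)-\frac12p_0''(z_j)d_j^2\zeta_2(y)+o(k^{-2}).$$
The functions $1$, $2y-1$ and $\zeta_2$ are orthogonal on $[0,1]$, with squared norms $1$, $1/3$ and $1/180$. As $k^2\|e\|_1\le M$,
$$\langle k^2e,\Phi_k\rangle=\frac{D_k}{24J}\sum_j(-1)^jb_j(kd_j)^2f_j^2+\frac1{720}\sum_jd_j(kd_j)^2p_0''(z_j)^2f_j^3+o(1).$$
This equals $\Lambda_k+o(1)$, because $kd_j=f_j+O(1/k)$ and $\sum|b_j|=O(1)$. The same orthogonality on the quantile cells gives $\|\Phi_k\|^2=\Lambda_k+o(1)$, and (2.8) follows.

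By Lemma 2.3(i), the infimum of $h$ may be restricted to $\|e\|_1\le Mk^{-2}$ for some $M$. There $\|e\|_\infty\to0$, so (2.8) bounds the infimum from below, and $p_k$ attains the bound asymptotically. Lemma 2.4 covers the finitely many remaining $k$ in the last assertion. □

### 2.2. Convex and concave mixtures.

If $p_0$ is convex, let $\mathcal C_k$ be the set of convex members of $\mathcal M_k$. If it is concave, use the concave members. (For linear $p_0$ either choice is allowed.) Consider the condition
$$\big|\,|\gamma(0)|-|\gamma(1)|\,\big|>\int_0^1|p_0''|f^4 .\tag{2.9}$$
It holds for every truncated exponential $p_0\propto\exp(\lambda x)$ with $\lambda\ne0$, since the two sides are $3\lambda^2J$ and $\lambda^2J$. It also holds for every nonuniform monotone concave $p_0$. In that case $\gamma$ does not change sign and $-\gamma'=|p_0''|f^4+4(p_0')^2f^5$.

**Theorem 2.6.** *If $p_0$ is convex or concave and satisfies (2.9), then $h\ge ck^{-3/2}$ on $\mathcal C_k$ for all $k$.*

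*Proof.* Otherwise $k^{3/2}h\to0$ along a sequence of members of the $\mathcal C_k$, and $k\to\infty$ by Lemma 2.4. Lemma 2.2 applies with $\epsilon=o(k^{-3/2})$. It gives in turn $\|e\|_\infty\to0$, $\|e\|=o(k^{-3/2})$ and $\|e'\|=o(k^{-1/2})$. Cell $j$ has length at least $c/k$, and $e'=b_j+O(1/k)$ on it. Thus $\max_j|b_j|\to0$.

Apply (2.7) to $a_j=s_jf_j^4$. The left side tends to zero by (2.6), and $-a_1+(-1)^ka_k=-D_k+o(1)$. Write
$$a_{j+1}-a_j=\chi_j+\theta_j,\qquad \chi_j=(s_{j+1}-s_j)f_{j+1}^4,\qquad \theta_j=s_j(f_{j+1}^4-f_j^4).$$
By the observations after (2.7), $\sum(-1)^j\theta_j\to0$ and $\sum\theta_j\to\int p_0'(f^4)'$. Therefore
$$\sum_j\chi_j=a_k-a_1-\sum_j\theta_j\longrightarrow\int p_0''f^4 .$$
The shape constraint gives all the $\chi_j$ the same sign, so
$$|D_k|=\Big|\sum_j(-1)^j\chi_j\Big|+o(1)\le\int|p_0''|f^4+o(1).$$
For either parity this contradicts (2.9). □

Type I mixtures have no such obstruction: the normalised interpolant of $p_0$ keeps its shape and has error $O(k^{-2})$.

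## 3. Lower bounds and exact rates for the posterior distributions

The data $Y^n=(Y_1,\dots,Y_n)$ are independent with density $p_0$. The prior $\pi$ does not depend on $n$, and $\Pi(\cdot\mid Y^n)$ is the posterior. Put
$$L(p)=\prod_{i=1}^n\frac{p}{p_0}(Y_i),\qquad m_k(S)=\int_{S\cap\mathcal M_k}L\,d\pi,\qquad m_k=m_k(\mathcal M_k),$$
with $k$ regarded as part of the parameter. We say that $X\to x$ *under the posterior* if $\Pi(|X-x|>\delta\mid Y^n)\to0$ in probability for every $\delta>0$.

### 3.1. Type II mixtures.

In this subsection we assume the following.

- **(P1)** $\pi(k)\le\exp(-ck)$ for large $k$.
- **(P2)** The restriction of $\pi$ to $\mathcal M_k$, including the factor $\pi(k)$, has a Lebesgue density in $(kd_1,\dots,kd_{k-1})$. There is $\tau\ge0$ such that, for each $M$, this density is $\exp\{-(\tau+o(1))k\log k\}$ uniformly on $\{1/M\le kd_j\le M,\ 1\le j\le k\}$.

By Stirling's formula, Dirichlet spacings with parameters bounded away from zero and infinity give $\tau=0$ for geometric $k$ and $\tau=1$ for Poisson $k$. No condition preventing close knots is required. Let
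$$\kappa_n=(n/\log n)^{1/5},\qquad \Psi_n(k)=\frac{2+\tau}5\,k\log n+\frac12\Lambda_knk^{-4}.$$

**Lemma 3.1.** *Assume* (P1), (P2) *and that $p_0$ is not uniform. Given $A\ge1$ and $\delta,\eta>0$, there is $k_0$ such that the following hold with probability tending to one. For all $k_0\le k\le A\kappa_n$,*
$$|\log m_k+\Psi_n(k)|\le\eta nk^{-4},\tag{3.1}$$
$$\log m_k\big(\|k^2e-\Phi_k\|^2>\delta\big)\le-\Psi_n(k)-(\delta/2-\eta)nk^{-4}.\tag{3.2}$$
*The sum of $m_k$ over all other $k$ is at most $\exp(-A\kappa_n\log n/4)$.*

The proof is in Appendix 4. Put $\Lambda=\min(\Lambda_{\rm even},\Lambda_{\rm odd})$, $D=\min_k|D_k|$ and
$$k_n=\Big\{\frac{10\Lambda n}{(2+\tau)\log n}\Big\}^{1/5},\qquad R(x)=\frac14(10x)^{1/5}(2+\tau)^{4/5},$$
$$\Gamma=\int_0^1\!\!\int_0^1\Big|\frac{D}{4J}f(x)(2y-1)-\frac12p_0''(x)f(x)^2\zeta_2(y)\Big|\,dy\,dx .$$

**Theorem 3.2.** *Assume* (P1), (P2) *and that $p_0$ is not uniform. Under the posterior,*
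$$k/k_n\to1,\qquad \|k^2(p-p_0)-\Phi_k\|\to0,$$
$$k_n^2\,h(p,p_0)\to\sqrt\Lambda/2,\qquad k_n^2\,\|p-p_0\|_1\to\Gamma>0 .$$
*Moreover, in probability,*
$$\frac1{n^{1/5}(\log n)^{4/5}}\log\frac{\Pi(k\text{ even}\mid Y^n)}{\Pi(k\text{ odd}\mid Y^n)}\longrightarrow R(\Lambda_{\rm odd})-R(\Lambda_{\rm even}),$$
*and this limit has the sign of $p_0'(0)p_0'(1)$.*

*Proof.* For $k=y\kappa_n$, (3.1) says that $-\log m_k/(\kappa_n\log n)$ is within $\eta y^{-4}$ of
$$\frac{2+\tau}5\,y+\frac12\Lambda_ky^{-4}.$$
For each parity this function has a unique minimum, at $y^5=10\Lambda_k/(2+\tau)$, with value $R(\Lambda_k)$. There are only $O(\kappa_n)$ terms. Taking $A$ large and $\eta$ arbitrarily small gives
$$\log\sum_{k\text{ even}}m_k=-\{R(\Lambda_{\rm even})+o_P(1)\}\kappa_n\log n,\tag{3.3}$$
and likewise for odd $k$. It also shows that the terms with $\Lambda_k>\Lambda$ or $|k/k_n-1|>\delta$ are negligible. The sign assertion follows from $\Lambda_{\rm odd}-\Lambda_{\rm even}=\gamma(0)\gamma(1)/(12J)$.

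Comparing (3.2) with (3.1) for $\eta<\delta/4$ proves the convergence of the profile. Then $\|e\|_\infty\to0$ by (2.4), and the Hellinger limit follows from $\|\Phi_k\|^2=\Lambda_k+o(1)$. Finally, integration cell by cell and the symmetry $y\mapsto1-y$ give $\|\Phi_k\|_1\to\Gamma$ along those $k$ with $|D_k|=D$. □

For example, a truncated exponential density selects even $k$, and a truncated normal with an interior mode selects odd $k$.

### 3.2. Arbitrary priors and shape constraints.

Let $N(\epsilon)$ be the set of $p$ with $\int p_0\log(p_0/p)\le\epsilon^2$ and $\int p_0\log^2(p_0/p)\le\epsilon^2$. Both integrals are at most $\int e^2/p$, the second because $y\log^2y\le(y-1)^2$. We recall two results of Ghosal *et al.* (2000), their Lemma 8.1 and Theorem 2.1.

- With probability at least $1-1/(n\epsilon^2)$,
$$\int L\,d\pi\ge\pi(N(\epsilon))\exp(-2n\epsilon^2).\tag{3.4}$$
- Let $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. Suppose that $\pi(N(\epsilon_n))\ge\exp(-c_1n\epsilon_n^2)$, and that sets $\mathcal F_n$ of Hellinger $\epsilon_n$-entropy $O(n\epsilon_n^2)$ satisfy $\pi(\mathcal F_n^c)\le\exp\{-(c_1+4)n\epsilon_n^2\}$. Then $\Pi(h>C\epsilon_n\mid Y^n)\to0$ in probability for some $C$.

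**Theorem 3.3.** *Let $t\in\{0,1\}$, and let $\pi$ be any prior on Type II mixtures with $\pi(k\ge K)\le\exp\{-cK(\log K)^t\}$ for large $K$.*

(i) *If $p_0$ is not uniform, there is $\delta>0$ such that*
$$\liminf_{n\to\infty}E_0\,\Pi\Big(h(p,p_0)\le\delta\{(\log n)^t/n\}^{2/5}\ \Big|\ Y^n\Big)=0 .$$

(ii) *If $p_0$ is convex or concave and satisfies (2.9), and $\pi$ is concentrated on $\bigcup_k\mathcal C_k$, the same holds with $3/8$ in place of $2/5$.*

*Proof.* By Theorems 2.5 and 2.6, $h\ge ck^{-r}$ almost surely under $\pi$, with $r=2$ in (i) and $r=3/2$ in (ii). Put $S_l=\{h\le2^{-l}\}$, $\phi_l=-\log\pi(S_l)$ and $a_l=2^{l/r}l^t$. We may assume that every $\phi_l$ is finite, since otherwise the result is immediate.

The tail condition gives $\phi_l\ge ca_l\ge c2^{l/2}$ for large $l$. As $5/4<\sqrt2$, infinitely many $l$ satisfy $\phi_{l+1}\ge5\phi_l/4$. For such $l$ take $n=\lfloor\theta a_l4^l\rfloor$, with $\theta$ a small constant.

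Every cell $U$ of a Type II mixture has $P(U)\le2/k$ and $P_0(U)^{1/2}\le P(U)^{1/2}+h$. Hence $d_j\le C(k^{-1}+h^2)$, and (1.1) gives $1/p\le C(1+kh^2)$. It follows that
$$\int e^2/p\le Ch^2(1+kh^2).$$
By the tail condition, $S_l\cap\{k\le C\phi_l\}$ has prior mass at least $\exp(-\phi_l)/2$. On this set
$$n\int e^2/p\le C\theta a_l(1+\phi_l4^{-l})\le C\theta\phi_l\le\phi_l/16 .$$
Apply (3.4) with $n\epsilon^2=\phi_l/16$. Since $E_0\int_{S_{l+1}}L\,d\pi=\exp(-\phi_{l+1})$,
$$E_0\Pi(S_{l+1}\mid Y^n)\le16/\phi_l+2\exp(-\phi_l/8)\to0 .$$
It remains to note that $2^{-l}\asymp\{(\log n)^t/n\}^{r/(2r+1)}$. □

Both bounds can be attained when $t=1$. Under the prior $\pi^*$, let $k-1$ be Poisson, and let the knots be uniform order statistics conditioned on $\min_jd_j\ge k^{-3}$. This prior satisfies (P1) and (P2) with $\tau=1$, so its exact rate is $(\log n/n)^{2/5}$.

**Theorem 3.4.** *Suppose that $p_0''$ has no zero and (2.9) holds. Let $\pi$ be $\pi^*$ conditioned on $\bigcup_k\mathcal C_k$, and put $\epsilon_n=(\log n/n)^{3/8}$. For some $M$, $\Pi(\epsilon_n/M\le h\le M\epsilon_n\mid Y^n)\to1$ in probability.*

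*Proof.* Put $K=(n/\log n)^{1/4}$, so that $n\epsilon_n^2=K\log n$. Choose an odd $k\sim K$. Perturb each $kd_j$ of the mixture $\tilde p_k$ in Lemma 2.3(ii) by at most $k^{-3}$. By Step 1 of Appendix 4, the slopes change by $O(k^{-2})$ and the density by $O(k^{-3})$. The perturbed mixtures therefore lie in $\mathcal C_k\cap N(C\epsilon_n)$, and by the same step they have prior mass at least $\exp(-CK\log n)$.

Let $\mathcal F_n$ consist of the mixtures with $k\le C'K$ and $\min d_j\ge k^{-3}$. Its complement has mass at most $\exp(-cC'K\log n)$. On $\mathcal F_n$ the density is Lipschitz in the knots for the uniform norm, with a constant polynomial in $k$. The entropy is thus $O(K\log n)$, and the upper bound follows for large $C'$.

By Theorem 2.6, $\pi(h\le\epsilon_n/M)\le\exp(-cM^{2/3}K\log n)$. For large $M$, this and (3.4) give the lower bound. □

### 3.3. Type I mixtures.

For Type I, read (P2) with coordinates $(kw_1,\dots,kw_k)$ and the region $\{1/M\le kw_i\le M,\ 0\le i\le k\}$.

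**Theorem 3.5.** *Assume* (P1), (P2) *and that $p_0$ is not linear. Then Lemma 3.1, (3.3) and the four limits under the posterior in Theorem 3.2 hold for Type I mixtures, with*
$$\Lambda_k=\Lambda=\frac1{720}\int(p_0'')^2f,\qquad \Phi_k(x)=-\frac12p_0''(x)\zeta_2(kx),\qquad \Gamma=\frac12\|p_0''\|_1\int_0^1|\zeta_2| .$$

*Proof.* Appendix 4 uses only (2.4), (2.8), Lemma 2.4 and the prior mass bounds (6.2), so we check these.

The cells have length $1/k$, so the arguments of Appendix 1 give (2.4) and $\sum|e(i/k)|\le Ck\epsilon$. Since $v_i=kw_i$, or $2kw_i$ at an end point, the latter bound confines the coordinates to an $\ell_1$ ball of radius $Ck\epsilon$. This gives the upper bound in (6.2). Identity (2.8) follows as before, with $kd_j=1$ and no $\zeta_1$ term.

The polygon with heights $p_0(i/k)-p_0''(i/k)/(12k^2)$ equals $p_0+k^{-2}\Phi_k+o(k^{-2})$ uniformly, and has integral $1+o(k^{-2})$. Normalising it and perturbing the $kw_i$ by a small multiple of $k^{-2}$ gives the lower bound in (6.2). Finally, a nonlinear $C^2$ function is at positive distance from the polygons on any fixed grid. □

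For $p_0\propto\exp(\lambda x)$, Type I has $\Lambda=\lambda^4/720$, whereas Type II has $\Lambda=136J\lambda^4/720$ with $J\ge1$. The zigzag accounts for $135/136$ of the squared Type II error.

## 4. Application to goodness-of-fit testing and computation

### 4.1. The Bayes factor.

For a parametric null with prior $\pi_0$, the Bayes factor is $B_n=\int L(p_\theta)\,d\pi_0(\theta)\big/\int L\,d\pi$. For Type I, MRM (Section 4.1) show that $\log B_n$ exceeds a small power of $n$ under the null. The exact growth is as follows.

**Corollary 4.1.** *Suppose that $\log\int L(p_\theta)\,d\pi_0(\theta)=O_P(\log n)$, as holds for a regular null model containing $p_0$. Under the assumptions of Theorem 3.2 or 3.5, with the corresponding $\Lambda$,*
$$\frac{\log B_n}{n^{1/5}(\log n)^{4/5}}\longrightarrow\frac14(10\Lambda)^{1/5}(2+\tau)^{4/5}\quad\text{in probability.}$$

*Proof.* Combine the even and odd versions of (3.3). □

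### 4.2. Samplers that change the number of cells.

Call a Markov chain *local* if each step preserves the posterior and changes $k$ by at most one. This includes reversible jump samplers (Green (1995)) built from single births, deaths, splits and merges. The proposals may depend on the data in any way, and reversibility is not required.

Yang *et al.* (2016) showed, in variable selection, that a well-behaved posterior can coexist with slow mixing. Here the models of the wrong parity form barriers for every local chain.

**Theorem 4.2.** *Take a Type II prior satisfying* (P1) *and* (P2). *Suppose that $p_0'(0)p_0'(1)\ne0$, and put $\Delta=|\gamma(0)\gamma(1)|/(12J)$. For each $A\geq 1$ there is $k_0$ such that the following holds with probability tending to one. For every $k\in[k_0,A\kappa_n]$ with $\Lambda_k=\Lambda$, every local chain started from $\Pi(\cdot\mid k,Y^n)$ and every $T$,*
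$$\Pr(\text{the chain leaves }\mathcal M_k\text{ within }T\text{ steps})\le T\exp(-\Delta nk^{-4}/3).$$
*In particular, with probability tending to one, every local chain has worst-case total variation mixing time at least $\exp(cn)$.*

*Proof.* We have $\Lambda_{k\pm1}=\Lambda_k+\Delta$, and $\log n=o(nk^{-4})$ in the stated range. Apply (3.1) with $A+1$ in place of $A$ and with small $\eta$. After increasing $k_0$,
$$(m_{k-1}+m_{k+1})/m_k\le\exp(-\Delta nk^{-4}/3).$$
The initial law is at most $\Pi(\cdot\mid Y^n)/\Pi(k\mid Y^n)$. By invariance this bound holds at every later step. To leave $\mathcal M_k$ the chain must visit $\mathcal M_{k-1}\cup\mathcal M_{k+1}$, so a union bound over the steps proves the first assertion.

Now fix $k\in\{k_0,k_0+1\}$ with $\Lambda_k=\Lambda$, and take $c<\Delta/(3k^4)$. The chain stays in $\mathcal M_k$ for $\exp(cn)$ steps with probability tending to one, while $\Pi(k\mid Y^n)\to0$ by Theorem 3.2. □

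## 5. Discussion

Fixing the weights and freeing the partition ties the two ends of the interval together through (2.3). Without a shape constraint, this changes the constant in the rate, removes the advantage of a linear truth and can select a parity. With a convexity or concavity constraint it can cost a power of $n$. Theorem 4.2 also gives a reason to prefer MRM's method of computation, which treats each $k$ separately and is not subject to the bound.

Our results concern posterior draws at a fixed positive density. They do not bound the error of the posterior mean from below, and the exponent $3/8$ is proved only for the Hellinger distance. We have not treated monotonicity or unimodality constraints, nor shown that moves from $k$ to $k\pm2$ mix rapidly.

## 6. Appendix

### 6.1. Appendix 1: Proof of Lemma 2.2.

Each cell has $P$-mass at most $2/k$. The cells adjacent to a knot have total $P$-mass at least $1/(2k)$. For $c_0\le1/4$ it follows that $d_j\le C/k$ and $d_i+d_{i+1}\ge c/k$.

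Let $\bar p_0$ interpolate $p_0$ linearly at the knots. Then $\|\bar p_0-p_0\|_\infty\le Ck^{-2}$ and $\|\bar p_0'-p_0'\|_\infty\le C/k$. Each $x_i$ is an end of a cell $U$ of length at least $c/k$, on which $p-\bar p_0$ is linear. Thus $|e(x_i)|\le Ck\int_U|p-\bar p_0|$. Each cell is used at most twice, so
$$\sum_i|e(x_i)|\le Ck\epsilon .$$
This bounds $\|e\|_\infty$. For small $c_0$ it also gives $p\ge p_0/2$ and $|g_i-f(x_i)|\le C|e(x_i)|$.

By (1.1), $x_1=g_0/k$ and $x_{i+1}-x_{i-1}=2g_i/k$. Since $Q\in C^3$ and $Q'=f(Q)$, Taylor's formula gives
$$k|u_1|\le C(|e(0)|+k^{-1}),\qquad k|u_{i+1}-u_{i-1}|\le C(|u_i|+|e(x_i)|+k^{-2}).$$
As $u_0=0$, the discrete Gronwall inequality yields $\max|u_i|\le C\epsilon$. Summing the displayed bounds proves the first part of (2.5). The second part follows, after decreasing $c_0$.

All cells now have length of order $1/k$, so $\|(p-\bar p_0)'\|\le Ck\|p-\bar p_0\|$. Also $b_j=\{e(x_j)-e(x_{j-1})\}/d_j+O(1/k)$. These two facts complete (2.4).

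Finally, expansion about the midpoint $z_j$, with $k^{-2}\le k^2\epsilon^2$, gives
$$|\omega_j-f_j^4|\le C\big(|e(x_{j-1})|+|e(x_j)|+k^2\epsilon^2\big).$$
These differences have maximum at most $Ck\epsilon$ and sum at most $Ck^3\epsilon^2$. By (2.3),
$$\Big|\sum_j(-1)^js_jf_j^4\Big|\le\sum_j\big(\|p_0'\|_\infty+|b_j|\big)|\omega_j-f_j^4|\le Ck^3\epsilon^2 .\qquad\square$$

### 6.2. Appendix 2: Proof of Lemma 2.3.

Fix the parity $\sigma=(-1)^k$. Extend $p_0$ to a positive $C^2$ function on the line that is constant outside a compact set. Put $q=Q'$ and $t_i=i/k$. Then
$$f'(Q)=q'/q,\qquad \gamma(Q)=-qq',\qquad p_0''(Q)=3(q')^2/q^5-q''/q^4 .$$
For $(\lambda,\rho)$ in a compact set, let $G=\lambda-p_0''(Q)q^2/12$ and
$$V_i(x)=p_0(x)+k^{-2}\{G(t_i)+(-1)^i\rho\,q(t_i)\}.$$
Define
$$x_0=0,\qquad x_1=\frac1{kV_0(0)},\qquad x_{i+1}=x_{i-1}+\frac2{kV_i(x_i)}.\tag{6.1}$$

The functions
$$\mu=-\lambda qQ-\frac{q'}4,\qquad \nu(t)=\frac1{q(t)}\Big\{\frac{q(0)q'(0)}4+\rho\int_0^tq^4\Big\}$$
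satisfy $\nu(0)=-\mu(0)=q'(0)/4$ and
$$\mu'=f'(Q)\mu-q^2G-q''/6,\qquad \nu'=-f'(Q)\nu+\rho q^3 .$$
Set $\tilde x_i=Q(t_i)+k^{-2}\{\mu(t_i)+(-1)^i\nu(t_i)\}$. Then $\tilde x_0=0$ and $\tilde x_1=x_1+o(k^{-2})$. With all functions evaluated at $t_i$,
$$\tfrac k2(\tilde x_{i+1}-\tilde x_{i-1})=q+k^{-2}\{q''/6+\mu'-(-1)^i\nu'\}+o(k^{-2}),$$
$$1/V_i(\tilde x_i)=q+k^{-2}\{f'(Q)(\mu+(-1)^i\nu)-q^2G-(-1)^i\rho q^3\}+o(k^{-2}).$$
The two expansions agree. By Gronwall's inequality, $x_i=\tilde x_i+o(k^{-2})$ uniformly in $i$ and $(\lambda,\rho)$. In particular the $x_i$ increase.

By (1.1) and (6.1), the $x_i$ define a Type II mixture with heights $V_i(x_i)$ whenever the continuous map
$$H_k(\lambda,\rho)=k^2\Big(x_k-1,\ \ x_k-x_{k-1}-\frac1{kV_k(x_k)}\Big)$$
vanishes. Since $\int_0^1q^4=J$, the expansion of $x_i$ shows that, uniformly on compact sets,
$$H_k\to H=\big(\mu(1)+\sigma\nu(1),\ 2\sigma\nu(1)-q'(1)/2\big)=\big(-\lambda q(1)+\sigma\theta,\ 2\sigma\theta\big),$$
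where $\theta=(\rho J-D_k/4)/q(1)$.

(i) The map $H$ is an affine bijection whose zero is $(0,D_k/(4J))$. Let $H_*$ be its linear part. Brouwer's theorem, applied to $\mathrm{id}-H_*^{-1}H_k$ on small discs about that point, gives zeros of $H_k$ converging to it. Let $p_k$ be the resulting mixture. On cell $j$, in the coordinate $y$,
$$k^2(p_k-\bar p_0)=-\frac1{12}p_0''(z_j)f_j^2+\frac{D_k}{4J}f_j(-1)^j(2y-1)+o(1),$$
$$k^2(\bar p_0-p_0)=\frac12p_0''(z_j)f_j^2\{1/6-\zeta_2(y)\}+o(1).$$
Their sum is $\Phi_k+o(1)$.

(ii) Let $k$ be odd, so that $D_k=\gamma(0)+\gamma(1)\ne0$. The reflection $x\mapsto1-x$ preserves $\mathcal M_k$ and the sign of $p_0''$, and changes the sign of $D_k$. We may therefore assume that $-D_k$ has the sign of $p_0''$.

Take $\rho=0$. The intermediate value theorem gives a bounded $\lambda$ with $x_k=1$. Let $\tilde p_k$ be the Type II mixture on this partition. Its heights are $V_i(x_i)$ for $i<k$, and the second coordinate of $H_k$ gives
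$$v_k=V_k(1)-k^{-1}\{D_k/(2q(1)^3)+o(1)\}.$$
The polygon through the points $(x_i,V_i(x_i))$ has error $O(k^{-2})$ and slope increments $k^{-1}\{(p_0''f)(x_j)+o(1)\}$. Changing the last height to $v_k$ adds to the last increment a bounded amount of the same sign. It also adds an error $O(1/k)$ on a single cell, so $\|\tilde p_k-p_0\|^2=O(k^{-3})$. □

### 6.3. Appendix 3: Proof of Lemma 2.4.

Suppose that members of $\mathcal M_k$ converge to $p_0$ in $L_1$. Along a subsequence their partitions converge, possibly with repeated knots. As $P_0$ has no atoms, the limit has $d_i+d_{i+1}>0$ for every $i$. The heights thus converge to finite values $v_i$ satisfying (1.1).

On each nondegenerate cell $p_0$ is linear, and every knot is an end of such a cell. Hence $v_i=p_0(x_i)$. Being $C^1$, $p_0$ is linear on $[0,1]$, and by reflection we may take its slope $s$ to be positive.

With $\rho=s/k$, equation (1.1) becomes
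$$v_0(v_1-v_0)=\rho,\qquad v_i(v_{i+1}-v_{i-1})=2\rho,\qquad v_k(v_k-v_{k-1})=\rho .$$
Put $y_l=v_0^2+l\rho$. Then $v_{j-1}v_j=y_{2j-1}$ and $v_k^2=y_{2k}$. The numbers $r_i=\log(v_i^2/y_{2i})$ satisfy $r_0=r_k=0$, so $\sum_{j=1}^k(-1)^{j-1}(r_{j-1}+r_j)=0$. However,
$$r_{j-1}+r_j=-\log(1-\rho^2/y_{2j-1}^2)$$
is positive and strictly decreasing in $j$. Its alternating sum is therefore positive, a contradiction. □

### 6.4. Appendix 4: Proof of Lemma 3.1.

*Step 1: prior masses.* For $k^{-2}\le\epsilon\le c_0/(2k)$ and fixed $\delta'>0$, we claim that
$$\begin{aligned}\pi(\mathcal M_k\cap\{\|e\|_1\le\epsilon\})&\le\epsilon^k\exp\{-(\tau+o(1))k\log k\},\\ \pi(\mathcal M_k\cap\{\|k^2e-\Phi_k\|_\infty\le\delta'\})&\ge\exp\{-(2+\tau+o(1))k\log k\}.\end{aligned}\tag{6.2}$$

The map from $(kd_1,\dots,kd_{k-1})$ to $ku_1$ and $k(u_{i+1}-u_{i-1})$, $1\le i\le k-2$, is affine with determinant one. By (2.5), it sends the first set into an $\ell_1$ ball of radius $Ck\epsilon$. This ball has volume $(2Ck\epsilon)^{k-1}/(k-1)!$. The $kd_j$ are bounded above and below on the set, so (P2) gives the first bound.

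Now take a mixture with bounded slopes and with $kd_j$ bounded above and below. Change each $kd_j$ by at most a small $r$, preserving their sum. Each height and each knot moves by $O(r)$, so each slope changes by $O(kr)$. Comparing points with the same cell coordinate $y$ shows that the density changes by $O(r)$ uniformly.

These perturbations have volume at least $(2r)^{k-1}/k$. Indeed, a sum of $k-1$ independent uniform variables on $[-r,r]$ is symmetric and unimodal, so it lies in $[-r,r]$ with probability at least $1/k$. Applying this to $p_k$, with $r$ a small multiple of $k^{-2}$, gives the second bound.

*Step 2: distant mixtures.* Let $P_n$ be the empirical law and $\mathbb G_n=\sqrt n(P_n-P_0)$. Let $W_n$ be the supremum of $\sum_l\mathbb G_n(I_l)^2$ over finite families of disjoint half-open intervals. This 2-variation is $O_P(\log\log n)$ (Dudley (1997); see also Qian (1998)). Hence $\Omega_n=\{W_n\le\sqrt{\log n}\}$ has probability tending to one.

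For a suitable $C_1$, if $l\ge k$ and $\epsilon\ge C_1\{l^{-2}+(l/n)^{1/2}(\log n)^{1/4}\}$, then
$$E_0\big[1_{\Omega_n}m_k(\|e\|_1>\epsilon)\big]\le\exp(-n\epsilon^2/8).\tag{6.3}$$
To see this we use test sets in the manner of Yatracos (1985). Let $U$ be the set where $p$ exceeds the interpolant of $p_0$ on the grid $i/l$. Up to end points, it is a union of at most $2l$ half-open intervals, and $P(U)-P_0(U)\ge\|e\|_1/2-Cl^{-2}$. Also $|P_n(U)-P_0(U)|\le(2lW_n/n)^{1/2}$. On $\Omega_n$ we thus have $P_n(U)\le P(U)-\epsilon/4$. Hoeffding's inequality bounds $E_0[1_{\Omega_n}L(p)]=P^n(\Omega_n)$, and integration over $p$ gives (6.3).

*Step 3: the local likelihood.* Fix $M$, and suppose that $\|e\|_1\le Mk^{-2}$ and $k\le A\kappa_n$. In this step and the next, $o(1)$ tends to zero uniformly as $k,n\to\infty$ in this range.

Put $\ell=\log(1+ef)$, $I_j=((j-1)/k,j/k]$ and $T_j=\sup_{x\in I_j}|\mathbb G_n(((j-1)/k,x])|$. Then $\sum T_j^2\le W_n$. Integration by parts on each $I_j$, the Cauchy–Schwarz inequality and (2.4) give
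$$|\mathbb G_n\ell|\le\sum_jT_j\int_{I_j}(k|\ell|+2|\ell'|)\le C(kW_n)^{1/2}(\|e\|+k^{-2}).$$
By (2.8), $\|e\|\ge ck^{-2}$. On $\Omega_n$ we have $k^5W_n/n\le A^5(\log n)^{-1/2}$, so $\sqrt n\,\mathbb G_n\ell=o(n\|e\|^2)$. Since $\|e\|_\infty=O(1/k)$ and $\int e=0$, we also have $P_0\ell=-\frac12\|e\|^2(1+o(1))$. Therefore, on $\Omega_n$,
$$\log L(p)=-\tfrac12nk^{-4}\big(\Lambda_k+\|k^2e-\Phi_k\|^2\big)(1+o(1)).\tag{6.4}$$

*Step 4: the range $k_0\le k\le A\kappa_n$.* Here $k\log n\le A^5nk^{-4}$. Moreover, with $y=n/k^5\ge A^{-5}\log n$,
$$k|5\log k-\log n|=nk^{-4}\,|\log y|/y=o(nk^{-4}).$$
Use (6.3) with $l=k$ and $\epsilon=Mk^{-2}$, then Markov's inequality and a union bound. With probability tending to one,
$$m_k(\|e\|_1>Mk^{-2})\le\exp(-M^2nk^{-4}/16)\quad\text{for all }k\le A\kappa_n .$$
Choose $M$ so large that this is at most $\exp\{-\Psi_n(k)-\delta nk^{-4}\}$.

On the remaining set, (6.4) and the first bound in (6.2) give (3.2) and the upper bound for $m_k$ in (3.1). The lower bound follows from (6.4) and the second bound in (6.2), with $\delta'$ small. Choosing $k_0$ large makes the total error at most $\eta nk^{-4}$.

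*Step 5: the other values of $k$.* For $k<k_0$, Lemma 2.4 and (6.3), with $l$ a large constant, give $E_0[1_{\Omega_n}m_k]\le\exp(-cn)$.

For $A\kappa_n<k\le\kappa_n\log^2n$, take $l=k$ and $\epsilon=\kappa_n^{-2}\log n$ in (6.2) and (6.3). This gives
$$E_0[1_{\Omega_n}m_k]\le n^{-k/3}+\exp(-\kappa_n\log^3n/8).$$
For larger $k$, (P1) gives $E_0m_k\le\exp(-ck)$. Summing these bounds and applying Markov's inequality proves the last assertion of the lemma. □
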